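# Product States Achieve 5/6 for Quantum MAX 2SAT, with a 0.817-Approximation Algorithm and its Derandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well product states approximate Quantum MAX 2SAT on qubits. Every instance has a product state whose value is at least 5/6 of the optimum. This matches an upper bound of Parekh and Thompson. The proof measures the qubits of an optimal state one at a time and rounds each outcome to a skewed distribution on the 2-dimensional sphere. It is an existence proof and does not give a polynomial time algorithm. By skewing the Gaussian vector used to round an SDP relaxation, we also obtain a deterministic polynomial time 0.817-approximation algorithm for clauses on exactly two qubits. The previous ratio was 0.764.

## 1 Introduction

An instance of Quantum MAX 2SAT has $n$ qubits and $m$ clauses. Clause $s$ has a weight $w_s\ge0$ and forbids a unit vector $\psi_s\in\mathbb C^2\otimes\mathbb C^2$ on a pair of distinct qubits. The problem is

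$$\text{(P)}\quad\text{maximize }\sum_s w_s\operatorname{tr}\big[(I-|\psi_s\rangle\langle\psi_s|)\rho\big]\quad\text{over all $n$-qubit states }\rho .$$

We write OPT for its optimal value. When every $\psi_s$ is a computational basis vector, this is MAX 2SAT. Satisfiability can be decided in polynomial time [4], but (P) is QMA-hard (see [16]).

For MAX 2SAT, Goemans and Williamson [9] introduced the rounding of a Semi-Definite Programming (SDP) relaxation by a random hyperplane. Matuura and Matsui [15] obtained the ratio 0.935 with a distribution that is skewed along one axis and uniform around it. Lewin, Livnat and Zwick [12] reached 0.940, which is optimal under the Unique Games Conjecture [2, 3].

In the quantum problem, the role of an assignment is played by a product state, that is, one point of the sphere for each qubit. Even the best product state can be suboptimal, so the first question is how much it loses. For arbitrary positive semidefinite two-qubit terms, Gharibian and Kempe [7] proved that the worst ratio is 1/2. For Quantum MAX 2SAT, Parekh and Thompson [16] showed that it is at most 5/6. The best earlier lower bound that we know is 7/9, which follows from Lieb's inequality [13, 5].

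Parekh and Thompson also gave a 0.764-approximation algorithm. They proved the ratio 0.805 for maximally entangled clauses, and conjectured that their algorithm achieves 0.821 in general.

Our main theorem shows that **the worst ratio of product states is exactly 5/6**. More strongly, every quantum state can be replaced by one mixture of product states that keeps 5/6 of the value of every possible clause. Our second result is a polynomial time algorithm with ratio 0.817. We do not attain 5/6 in polynomial time.

Several ingredients come from earlier work. Sequential measurement in the eigenbases of the conditional states is the method of [7]. Projecting SDP vectors to the sphere is due to Briët, de Oliveira Filho and Vallentin [6], and was applied to qubits in [8, 16]. Strongly correlated pairs are treated by a matching in [17, 11]. Scaling all biases by the approximation ratio, so that the linear terms cancel, is the rule analyzed in [2, 3].

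The new ingredient is a skewed measurement that nearly achieves 5/6 on every pair. Its small loss is repaid by the information that other measurements reveal about the pair.

Section 2 describes the relaxation and analyzes projection rounding. Section 3 introduces the skewed measurement, and Section 4 proves the main theorem. The algorithm is designed in Section 5 and derandomized in Section 6.

## 2 Semi-Definite Programming Relaxation

Let $\boldsymbol\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. For $\boldsymbol a,\boldsymbol b\in\mathbb R^3$ and $T\in\mathbb R^{3\times3}$, put

$$[z;\boldsymbol a,\boldsymbol b,T]=\tfrac14\Big(zI+\boldsymbol a\cdot\boldsymbol\sigma\otimes I+I\otimes\boldsymbol b\cdot\boldsymbol\sigma+\sum_{k,l}T_{kl}\,\sigma_k\otimes\sigma_l\Big).$$

A two-qubit state has the form $[1;\boldsymbol a,\boldsymbol b,T]$, with Bloch vectors $\boldsymbol a,\boldsymbol b$ and correlation matrix $T$. Random vectors $\boldsymbol x_1,\dots,\boldsymbol x_n$ in the unit ball define the mixture of product states $\nu=\mathrm E\bigotimes_i(I+\boldsymbol x_i\cdot\boldsymbol\sigma)/2$. Its marginals are

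$$\nu_{ij}=[1;\mathrm E\boldsymbol x_i,\mathrm E\boldsymbol x_j,\mathrm E\boldsymbol x_i\boldsymbol x_j^\top].$$

A change of basis on a qubit acts by a rotation. Such changes make $T$ diagonal, with entries $t_1\ge t_2\ge|t_3|$. For $O\in SO(3)$, let

$$\langle O,T\rangle=\operatorname{tr}O^\top T,\qquad \delta_O(T)=1-\langle O,T\rangle .$$

Then $\delta_I(T)/4$ is the probability of the singlet $(|01\rangle-|10\rangle)/\sqrt2$, and $\delta_O(T)/4$ is that of a rotated singlet. For diagonal $T$, the four diagonal rotations $O$ give the four eigenvalues $(z-\langle O,T\rangle)/4$ of $[z;0,0,T]$. Hence

$$[z;0,0,T]\succeq0\iff\langle O,T\rangle\le z\quad(\forall O\in SO(3)),\tag{1}$$

and for diagonal $T$ it suffices to test diagonal $O$ (cf. [10]). We call $T$ *admissible* if $\delta_O(T)\ge0$ for all $O$. The correlation matrix of a state is admissible, and an admissible matrix has $t_1\le1$.

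We use the following relaxation, as in [16]. Here $s$ also denotes the pair of qubits of clause $s$.

$$\begin{aligned}(\overline{\mathrm P})\quad\text{maximize }&\sum_sw_s\big(1-\langle\psi_s|\mu_s|\psi_s\rangle\big)\\ \text{subject to }&\boldsymbol v_0\cdot\boldsymbol v_0=1,\quad \boldsymbol v_{i1},\boldsymbol v_{i2},\boldsymbol v_{i3}\text{ orthonormal},\quad (\boldsymbol a_i)_k=\boldsymbol v_0\cdot\boldsymbol v_{ik},\\ &(T_{ij})_{kl}=\boldsymbol v_{ik}\cdot\boldsymbol v_{jl},\quad \mu_{ij}=[1;\boldsymbol a_i,\boldsymbol a_j,T_{ij}]\succeq0\quad(i\ne j).\end{aligned}$$

Every state $\rho$ gives a feasible solution with $\mu_{ij}=\rho_{ij}$. Its Gram matrix is $\operatorname{Re}\operatorname{tr}(\rho AB)$, where $A,B$ range over the identity and the one-qubit Pauli operators.

*Projection rounding* draws a standard Gaussian vector $\boldsymbol r$, puts $\boldsymbol g_i=(\boldsymbol r\cdot\boldsymbol v_{ik})_{k=1}^3$, and outputs $\boldsymbol g_i/|\boldsymbol g_i|$. The outputs have mean zero. Their correlation matrix depends only on $T_{ij}$, and we denote it by $\Psi(T_{ij})$. Let

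$$\gamma=\frac8{9\pi},\qquad \eta=\frac13-\gamma=0.050391\ldots<\frac2{39}.$$

**Lemma 1** *Let $T$ be admissible.*

*(a) $\langle O,\Psi(T)\rangle\ge\frac13-\frac13\delta_O(T)-\eta$ for all $O\in SO(3)$.*

*(b) There are random vectors $\boldsymbol x,\boldsymbol y$ in the unit ball, with mean zero, such that $N=\mathrm E\boldsymbol x\boldsymbol y^\top$ satisfies*

$$\big\langle O,\tfrac{13}{14}\Psi(T)+\tfrac1{14}N\big\rangle\ge\tfrac13-\tfrac23\delta_O(T)\quad(\forall O\in SO(3)).$$

*Proof.* The map $\Psi$ commutes with rotations on both sides, so assume $T=\operatorname{diag}(t_k)$ with $t_1\ge t_2\ge|t_3|$. Insert $|\boldsymbol g|^{-1}=\sqrt{2/\pi}\int_0^\infty e^{-\alpha^2|\boldsymbol g|^2/2}\,\mathrm d\alpha$ for both vectors. Gaussian integration gives $\Psi(T)=\operatorname{diag}(\gamma_kt_k)$, where

$$\gamma_k=\frac2\pi\int_0^\infty\!\!\int_0^\infty\frac{(1-\xi t_k^2)^{-1}\prod_l(1-\xi t_l^2)^{-1/2}}{(1+\alpha^2)^{5/2}(1+\beta^2)^{5/2}}\,\mathrm d\alpha\,\mathrm d\beta,\qquad \xi=\frac{\alpha^2\beta^2}{(1+\alpha^2)(1+\beta^2)} .$$

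This quantity increases with each $|t_l|$. It equals $\gamma$ at $T=0$, and it equals $1/3$ at $T=I$ because $\Psi(I)=I/3$.

Put $\theta_k=(1/3-\gamma_k)/\eta$. Then

$$0\le\theta_1\le\theta_2\le\theta_3\le1,\qquad\theta_1\ge1-t_1^2,\qquad\theta_k\le1-\tfrac19\Big(2t_k^2+\sum_lt_l^2\Big).\tag{2}$$

The first claim follows by comparing integrands. For the second, raise every $|t_l|$ to $t_1$ and use convexity in $t_1^2$. For the third, keep only the terms of order at most one in $\xi$. This gives $\gamma_k\ge\gamma\big(1+(2t_k^2+\sum_lt_l^2)/50\big)$, and $\gamma/(50\eta)>1/9$.

(a) Since $T/3-\Psi(T)=\eta\operatorname{diag}(\theta_kt_k)$, we must show that $\operatorname{diag}(\theta_kt_k)$ is admissible. If $t_3\ge0$, this follows from $\sum_k|t_k|\le1$. Otherwise let $\tau=-t_3$. Three of the four conditions are

$$\theta_1t_1+\theta_2t_2-\theta_3\tau\le\theta_2(t_1+t_2-\tau)\le1,$$

$$\theta_1t_1-\theta_2t_2+\theta_3\tau\le t_1-t_2+\tau\le1,\qquad-\theta_1t_1-\theta_2t_2-\theta_3\tau\le0 .$$

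The fourth is $\theta_2t_2+\theta_3\tau\le1+\theta_1t_1$, which is trivial for $t_1\le1/2$. With $S=t_2+\tau$ and $A=1-t_1^2/9$, (2) gives

$$\theta_2t_2+\theta_3\tau\le AS-S^3/9\le(2/\sqrt3)A^{3/2}.$$

For $t_1\ge0.91$ this is less than 1. For $1/2\le t_1\le0.91$ we have $\theta_1t_1\ge t_1(1-t_1^2)>0.156>2/\sqrt3-1$. This proves (a).

(b) For the four diagonal rotations, let $p_O=\delta_O(T)/4$ and $q_O=\delta_O(\Psi(T))/4$. Both families sum to 1, and (a) gives

$$q_O\le\tfrac16+\tfrac1{78}+\tfrac13p_O.\tag{3}$$

We claim that

$$1-q_O\le\tfrac12+\tfrac23(1-p_O).\tag{4}$$

For $p_O\le1/2$, sum (3) over the other three rotations.

Let $p_O>1/2$. Each number $(1-O_{kk}t_k)/2$ equals $p_O+p_{O'}$ for another diagonal rotation $O'$, so $O_{kk}t_k\le0$ for all $k$. Thus (4) becomes

$$1-\sum_k\gamma_k|t_k|\le\tfrac23\sum_k(1-|t_k|).$$

Let $\widehat F_J$, for $J\in\mathbb N^3$, be the orthonormal Hermite coefficients of $F(\boldsymbol g)=\boldsymbol g/|\boldsymbol g|$. The left side is

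$$\sum_J|\widehat F_J|^2\Big(1-\prod_k|t_k|^{J_k}\Big)\le\sum_k(1-|t_k|)\sum_JJ_k|\widehat F_J|^2=\sum_k(1-|t_k|)\,\mathrm E|\partial_kF|^2 .$$

Since $\mathrm E|\partial_kF|^2=\frac23\mathrm E|\boldsymbol g|^{-2}=\frac23$, (4) follows.

Now put $z_O=14(\frac16+\frac23p_O)-13q_O$. By (3), every $z_O$ is non-negative. By (4), any three of them sum to at least $1/2$. All four sum to $17/3$, so one of them is at least $1/2$. Therefore $\sum_O\min\{z_O,1/2\}\ge1$.

Choose numbers $0\le n_O\le\min\{z_O,1/2\}$ with sum 1, and define a diagonal matrix $N$ by $\delta_O(N)=4n_O$. The conditions $n_O\le z_O$ are the required inequalities for diagonal $O$, which suffices by (1). The conditions $0\le n_O\le1/2$ give $\sum_k|N_{kk}|\le1$.

To realize $N$, choose $k$ with probability $|N_{kk}|$ and output $(\boldsymbol x,\boldsymbol y)=\pm(\boldsymbol e_k,\operatorname{sign}(N_{kk})\boldsymbol e_k)$ with a uniform sign. With the remaining probability output $(0,0)$. □

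## 3 Sequential Measurement by Skewed Distribution on Sphere

Consider a qubit whose current Bloch vector is $\boldsymbol a=a\boldsymbol n$, where $a\ge0$ and $|\boldsymbol n|=1$. If $a=0$, choose $\boldsymbol n$ uniformly. Put

$$c=\sqrt{1-a^2},\qquad u=\begin{cases}2/(3c)&(c\ge2/3),\\1&(c<2/3).\end{cases}$$

A *skewed measurement* of the qubit is the following operation, in which $\omega=\pm1$ denotes the outcome.

- With probability $1-u$, measure $\boldsymbol n\cdot\boldsymbol\sigma$ and output $\boldsymbol x=\omega\boldsymbol n$.
- With probability $u$, choose a uniform unit vector $\boldsymbol e\perp\boldsymbol n$, measure $\boldsymbol e\cdot\boldsymbol\sigma$, and output $\boldsymbol x=\boldsymbol a+c\,\omega\boldsymbol e$.

The output is a unit vector with $\mathrm E\boldsymbol x=\boldsymbol a$. Its distribution is skewed towards $\boldsymbol n$ and uniform around $\boldsymbol n$.

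In the next two lemmas we apply this operation to the first qubit of a state $\mu=[1;\boldsymbol a,\boldsymbol b,T]$. We write $\delta=\delta_I(T)$, and $\boldsymbol b'$ is the conditional Bloch vector of the second qubit afterwards.

Rotate both qubits so that $\boldsymbol n=\boldsymbol e_3$, and put

$$h=\frac{1-T_{33}}2,\quad f=\frac{T_{11}+T_{22}}2,\quad d=\frac{a-b_3}2,\quad K=2(h-ad).$$

Direct substitution gives

$$\delta=2(h-f),\qquad T_{33}-ab_3=c^2-K,\qquad ab_3=a^2+K-\delta-2f.\tag{5}$$

The block of $\mu$ indexed by $01,10$ has diagonal entries $(h\pm d)/2\le(1\pm a)/2$. Its off-diagonal entry has real part $f/2$. Hence $f^2+d^2\le h^2$, and

$$|f|\le c,\qquad K\le2c^2,\qquad K\ge2c|f|,\qquad K\ge c^2(\delta/2+2f).\tag{6}$$

The last two inequalities say $h\ge ad+c|f|$ and $(1+a^2)h\ge2ad+c^2f$. Both follow from the Cauchy–Schwarz inequality.

Also $d^2\le(h-f)(h+f)\le\delta-\delta^2/4$, since $h\le1$. The same argument applies along every axis, so $|\boldsymbol a-\boldsymbol b|^2/4\le\delta-\delta^2/4$. Equivalently,

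$$\big|\tfrac12(\boldsymbol a+\boldsymbol b)\big|^2\le ab_3+\delta-\delta^2/4.\tag{7}$$

**Lemma 2** $\quad\mathrm E\,\boldsymbol x\cdot\boldsymbol b'\ \ge\ \dfrac13-\dfrac56\delta-\dfrac{\delta}{54}+\dfrac13\Big|\dfrac{\boldsymbol a+\boldsymbol b}2\Big|^2.$

*Proof.* The left side is $V=(1-u)T_{33}+u(ab_3+cf)$. By (7), it suffices to prove

$$R:=V-\tfrac13+\tfrac12\delta+\tfrac1{12}\delta^2-\tfrac13ab_3\ \ge\ -\tfrac1{54}\delta .$$

First let $c\ge2/3$. Then $V=\frac13(1-\delta)+\frac23ab_3-(u-\frac23)(c^2-K)$. Put $L=K/c^2$ and $Q=L-\delta/2-2f$. By (6), $L\le2$ and $Q\ge0$. By (5),

$$3R=Q+\delta^2/4+(1-c)^2(1-L).$$

This is non-negative if $L\le1$. If $L>1$, then (6) gives $Q+\delta/2\ge(1-c)L\ge1-c$. As $1-c\le1/3$, this implies $Q+\delta^2/4\ge(1-c)^2$. So $R\ge0$ again.

Next let $c<2/3$. By (5),

$$R+\frac\delta{54}=\frac13-\frac23c^2+B+\frac{\delta^2}{12}-\frac{4\delta}{27},\qquad B=\frac23K-\Big(\frac43-c\Big)f .$$

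We use the inequality $\delta^2/12-z\delta\ge-3z^2$ in two ranges of $c$.

Suppose $c\le5/8$. We have $B\ge(7c-4)|f|/3$ and $|f|\le c$, so

$$\tfrac13-\tfrac23c^2+B\ge\min\big\{\tfrac13-\tfrac23c^2,\ \tfrac13-\tfrac43c+\tfrac53c^2\big\}\ge\tfrac1{15}>3\big(\tfrac4{27}\big)^2 .$$

Suppose $5/8<c<2/3$. Averaging the last two inequalities of (6) with weights $5/8$ and $3/8$ gives

$$B\ge\frac{c^2\delta}8+\Big(\frac{c^2}2+\frac{11c}6-\frac43\Big)|f|\ge\frac{c^2\delta}8 .$$

Since $0<4/27-c^2/8<1/10$, we get $R+\delta/54\ge1/27-3/100>0$. □

The next lemma shows that the measurement polarizes a strongly correlated partner.

**Lemma 3** $\quad\mathrm E|\boldsymbol b'|^2\ge\dfrac1{10}-\dfrac\delta5 .$

*Proof.* We may assume $\delta\le1/2$. For parameters $\lambda,\beta$, define

$$\boldsymbol y=(1+\lambda)\boldsymbol a+\begin{cases}\beta(\omega-a)\boldsymbol n&\text{if $\boldsymbol n\cdot\boldsymbol\sigma$ is measured},\\(2/u)\,\omega\boldsymbol e&\text{if $\boldsymbol e\cdot\boldsymbol\sigma$ is measured}.\end{cases}$$

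Then $\mathrm E|\boldsymbol b'|^2\ge(\mathrm E\,\boldsymbol y\cdot\boldsymbol b')^2/\mathrm E|\boldsymbol y|^2$, where

$$\mathrm E\,\boldsymbol y\cdot\boldsymbol b'=1-\delta+\lambda ab_3-\big(1-\beta(1-u)\big)(c^2-K),$$

$$\mathrm E|\boldsymbol y|^2=(1+\lambda)^2a^2+4/u+\beta^2(1-u)c^2 .$$

If $c\ge4/5$, take $\lambda=0$ and $\beta=1/(1-u)$. Then $\mathrm E\,\boldsymbol y\cdot\boldsymbol b'=1-\delta$, and

$$\mathrm E|\boldsymbol y|^2=(a^2+6c)+\frac{3c^3}{3c-2}\le6+3.84<10.$$

So $\mathrm E|\boldsymbol b'|^2\ge(1-\delta)^2/10\ge1/10-\delta/5$.

If $c<4/5$, take $\beta=3$ and $\lambda=(3u-2)c^2/a^2$. By (5), the last inequality of (6) is equivalent to $a^2(c^2-K)\le c^2(ab_3+\delta/2)$. Hence $\mathrm E\,\boldsymbol y\cdot\boldsymbol b'\ge1-\delta-\lambda\delta/2$. There are two subcases.

- For $c\ge2/3$, we have $\lambda=2c/(1+c)\le1$ and $\mathrm E|\boldsymbol y|^2\le4a^2+9c^2\le7.2$.
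- For $c<2/3$, we have $\lambda\le4/5$ and $\mathrm E|\boldsymbol y|^2=a^{-2}+4\le5.8$.

In both,

$$\mathrm E|\boldsymbol b'|^2\ge\frac{(1-3\delta/2)^2}{7.5}=\frac1{10}-\frac\delta5+\frac{(3\delta-1)^2}{30}.\qquad\square$$

*Sequential rounding* of an $n$-qubit state chooses a uniformly random order of the qubits. It applies a skewed measurement to each qubit in turn, using the state conditioned on all earlier outcomes.

Given the order, the conditional state of any set of unmeasured qubits is a martingale. Hence $\mathrm E\boldsymbol x_i$ is the original Bloch vector of qubit $i$. Moreover, if $i$ precedes $j$, then the conditional mean of $\boldsymbol x_j$ just after the measurement of $i$ is the vector $\boldsymbol b'$ above.

## 4 Main Theorem

**Theorem 1** *For every $n$-qubit state $\rho$ there is a mixture $\nu$ of product states such that*

$$I-\nu_{ij}\ \succeq\ \tfrac56\,(I-\rho_{ij})\qquad\text{for all }i\ne j .$$

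*Proof.* Write $\rho_{ij}=[1;\boldsymbol a_i,\boldsymbol a_j,T_{ij}]$. Call a pair *critical* if $\delta_O(T_{ij})\le1/5$ for some $O\in SO(3)$. Let $M$ be the set of critical pairs that share no qubit with another critical pair. Then $M$ is a matching.

We generate $\boldsymbol x_1,\dots,\boldsymbol x_n$ by Procedure A with probability $9/10$, and by Procedure B with probability $1/10$.

**Procedure A.** Apply sequential rounding to $\rho$. Then negate all outputs with probability $1/27$.

**Procedure B.** Apply projection rounding to the solution of $(\overline{\mathrm P})$ given by $\rho$. Then toss one coin with success probability $1/14$. On success, replace the outputs of each pair in $M$ by a fresh independent sample from Lemma 1(b).

Procedure B has mean zero, so $\mathrm E\boldsymbol x_i=\frac9{10}\cdot\frac{25}{27}\boldsymbol a_i=\frac56\boldsymbol a_i$. Therefore

$$I-\nu_{ij}-\tfrac56(I-\rho_{ij})=\big[\tfrac12;\,0,\,0,\ \tfrac56T_{ij}-\mathrm E\boldsymbol x_i\boldsymbol x_j^\top\big].$$

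By (1), we must prove $\mathrm E\,\boldsymbol x_i\cdot O\boldsymbol x_j\ge\frac13-\frac56\delta_O(T_{ij})$ for every $O\in SO(3)$.

Fix $i,j,O$. Change the basis of qubit $j$ so that $O=I$, and write $\delta=\delta_I(T_{ij})$. Let $D_A$ and $D_B$ be the values of $\mathrm E\,\boldsymbol x_i\cdot\boldsymbol x_j-\frac13+\frac56\delta$ under the two procedures. We need $9D_A+D_B\ge0$.

In sequential rounding, let $\boldsymbol z$ be the average of the conditional Bloch vectors of $i$ and $j$, just before the first of them is measured. The conditional value of $\delta$ at that time has mean $\delta$. Negating all outputs does not change inner products, so Lemma 2 gives

$$9D_A\ge3\,\mathrm E|\boldsymbol z|^2-\delta/6.\tag{8}$$

In particular, we are done whenever $D_B\ge\delta/6$.

*Case 1: $\{i,j\}\in M$.* Lemma 1(b) gives $D_B\ge\delta/6$.

*Case 2: $\{i,j\}\notin M$, but it meets a pair of $M$.* Then $\{i,j\}$ is not critical, so $\delta>1/5$. When the coin succeeds, $\boldsymbol x_i$ and $\boldsymbol x_j$ are independent with mean zero. By Lemma 1(a),

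$$D_B\ge\frac{13}{14}\Big(\frac\delta2-\frac2{39}\Big)+\frac1{14}\Big(\frac{5\delta}6-\frac13\Big)=\frac\delta6+\frac{5\delta-1}{14}\ge\frac\delta6 .$$

*Case 3: $\{i,j\}$ meets no pair of $M$.* Lemma 1(a) gives $D_B\ge\delta/2-2/39$. With (8),

$$9D_A+D_B\ge3\,\mathrm E|\boldsymbol z|^2+\frac\delta3-\frac2{39}.\tag{9}$$

This is positive if $\delta>1/5$. Otherwise $\{i,j\}$ is critical but not in $M$. By symmetry, we may then assume that $\{k,i\}$ is critical for a third qubit $k$. Write $\delta_{ki}=\delta_I(T_{ki})$ and $\delta_{kj}=\delta_I(T_{kj})$, and choose the basis of $k$ so that $\delta_{ki}\le1/5$.

We use the triangle inequality (cf. [17])

$$\sqrt{\delta_{kj}}\le\sqrt{\delta_{ki}}+\sqrt\delta.\tag{10}$$

Here is a proof. Any $p,q,r\in\mathbb C^2$ satisfy $\det(p,q)r+\det(q,r)p+\det(r,p)q=0$. So the three maps $(\mathbb C^2)^{\otimes3}\to\mathbb C^2$ that contract a cyclically ordered pair with the singlet sum to zero. Applied to a purification of $\rho$, they give three vectors with sum zero. Their squared norms are $\delta_{ki}/4$, $\delta/4$ and $\delta_{kj}/4$, which proves (10).

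The two-qubit state $(\rho_{ki}+\rho_{kj})/2$ therefore has $\delta_I$-value

$$\bar\delta=\frac{\delta_{ki}+\delta_{kj}}2\le\frac15+\sqrt{\frac\delta5}+\frac\delta2 .$$

With probability $1/3$, qubit $k$ precedes both $i$ and $j$. Fix such an order. When $k$ is measured, apply Lemma 3 to the average of the conditional states of $(k,i)$ and $(k,j)$. The $\delta_I$-value of this average has mean $\bar\delta$. So just after this measurement, the average of the Bloch vectors of $i$ and $j$ has expected squared norm at least $1/10-\bar\delta/5$.

This vector continues as a martingale until it becomes $\boldsymbol z$, so its expected squared norm cannot decrease. Hence $3\,\mathrm E|\boldsymbol z|^2\ge1/10-\bar\delta/5$. Now (9) gives

$$9D_A+D_B\ge\frac3{50}-\frac2{39}+\frac{7\delta}{30}-\frac{\sqrt\delta}{5\sqrt5}\ge\frac3{50}-\frac2{39}-\frac3{350}=\frac9{175}-\frac2{39}>0 .\qquad\square$$

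**Corollary 1** *Every instance of Quantum MAX 2SAT has a pure product state of value at least $\frac56\mathrm{OPT}$. The constant $5/6$ is best possible.*

*Proof.* Apply Theorem 1 to an optimal state, take the expectation in $\psi_s$, and sum with the weights $w_s$. The state $\nu$ is a mixture of pure product states, and one of them is at least as good as $\nu$.

The upper bound is known [16], and the following instance shows it. On two qubits, forbid three orthonormal vectors orthogonal to the singlet, with unit weights. The value of a state is 2 plus its singlet probability. Thus $\mathrm{OPT}=3$, while a product state has value $2+(1-\boldsymbol x_1\cdot\boldsymbol x_2)/4\le5/2$. □

**Corollary 2** *For every fixed $\alpha<5/6$, the promise problem of distinguishing $\mathrm{OPT}\ge t$ from $\mathrm{OPT}<\alpha t$ is in NP.*

*Proof.* Round the product state of Corollary 1 to sufficient precision and use it as the witness. Its value can be computed clause by clause. □

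## 5 Skewed Distribution for Designing Algorithm

Sequential rounding needs the conditional marginals of an optimal state. We now give an algorithm that needs only a solution of $(\overline{\mathrm P})$.

Let $\boldsymbol v'$ be a unit vector orthogonal to all vectors of the solution, and put $\boldsymbol v_*=\frac34\boldsymbol v_0+\frac{\sqrt7}4\boldsymbol v'$. Draw a standard Gaussian vector $\boldsymbol r$ and output

$$\boldsymbol x_i=\operatorname{sign}(\boldsymbol r\cdot\boldsymbol v_*)\,\frac{\boldsymbol g_i}{|\boldsymbol g_i|}.\tag{11}$$

This is projection rounding with the vector $\operatorname{sign}(\boldsymbol r\cdot\boldsymbol v_*)\,\boldsymbol r$. On the span of the solution, that vector is skewed along $\boldsymbol v_0$ and standard Gaussian orthogonally to it. Unlike the skew of [15], this one leaves the quadratic terms unchanged. The coefficient $3/4$ makes $\mathrm E\boldsymbol x_i$ close to $\boldsymbol a_i/3$, which matches the slope in Lemma 1(a).

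**Theorem 2** *For every feasible solution of $(\overline{\mathrm P})$, the mixture $\nu$ defined by (11) satisfies*

$$I-\nu_{ij}\succeq0.81703\,(I-\mu_{ij})\qquad\text{for all }i\ne j.$$

*Proof.* For a uniform unit vector $\boldsymbol e\in\mathbb R^3$, we have $\boldsymbol g/|\boldsymbol g|=2\,\mathrm E[\boldsymbol e\operatorname{sign}(\boldsymbol e\cdot\boldsymbol g)]$. The arcsine formula for a random hyperplane therefore gives $\mathrm E\boldsymbol x_i=G(3|\boldsymbol a_i|/4)\,\boldsymbol a_i/|\boldsymbol a_i|$, read as 0 when $\boldsymbol a_i=0$. Here

$$G(t)=\frac4\pi\int_0^1y\arcsin(ty)\,\mathrm dy=\frac{(2t^2-1)\arcsin t+t\sqrt{1-t^2}}{\pi t^2}.$$

The function $G(3a/4)-a/3$ is convex on $[0,1]$ and vanishes at 0. Since $G(3/4)<0.34072$, it is less than $0.0074$. From $\arcsin y\ge y+y^3/6$, it is at least $-0.0151a+0.0179a^3>-0.006$. Hence $|\mathrm E\boldsymbol x_i-\boldsymbol a_i/3|\le0.0074$, and

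$$\nu_{ij}\preceq\big[1;\tfrac13\boldsymbol a_i,\tfrac13\boldsymbol a_j,\Psi(T_{ij})\big]+0.0037\,I .$$

By Lemma 1(a) and (1), $[\eta;0,0,T_{ij}/3-\Psi(T_{ij})]\succeq0$. Adding this operator to the right side gives

$$\nu_{ij}\preceq\tfrac13\mu_{ij}+\big(\tfrac16+\tfrac\eta4+0.0037\big)I\preceq\tfrac13\mu_{ij}+0.18297\,I .$$

The theorem follows because $\mu_{ij}\succeq0$. □

## 6 Derandomization

The algorithm of [15] is derandomized by conditional expectations [14]. Since we can afford a small constant loss, bounded independence is enough here.

**Corollary 3** *There is a deterministic polynomial time algorithm that, for every instance of (P), outputs a product state of value at least $0.817\,\mathrm{OPT}$.*

*Proof.* Replace each coordinate of $\boldsymbol r$ by a sum of $k$ uniform signs divided by $\sqrt k$, where the family of all signs is $k$-wise independent. For fixed $k$, such a sample space can be constructed in polynomial time [1]. Define (11) arbitrarily when $\boldsymbol r\cdot\boldsymbol v_*=0$ or $\boldsymbol g_i=0$.

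We claim that for each $\varepsilon>0$ some $k$, independent of the instance, changes every $\nu_{ij}$ by at most $\varepsilon$ in norm. Suppose not, and take counterexamples with $k\to\infty$. The matrix $\nu_{ij}$ depends only on the law of the seven variables $\boldsymbol r\cdot\boldsymbol v_*,\boldsymbol g_i,\boldsymbol g_j$. Pass to a subsequence on which their covariance matrices converge.

Each fixed joint moment eventually equals its value for fully independent signs. The coefficients of the signs are at most $k^{-1/2}$ in absolute value, so this moment tends to the Gaussian one. Thus the laws converge to the same Gaussian limit as the laws obtained from a Gaussian $\boldsymbol r$.

The map (11) is bounded, and it is continuous almost everywhere for this limit. So the two versions of $\nu_{ij}$ have the same limit, which is a contradiction. The same argument tolerates sufficiently small errors in the vectors.

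The relaxation is bounded and strictly feasible, so a feasible solution of any fixed relative accuracy can be found in polynomial time. Also $\mathrm{OPT}\ge\frac34\sum_sw_s$, so additive errors per clause are small relative errors. Make the total relative loss less than $0.00003$, try every point of the sample space, and return the best state. Theorem 2 gives the ratio. □

## 7 Conclusion

We proved that the worst ratio between the best product state and the optimum of Quantum MAX 2SAT is exactly 5/6. Every smaller ratio therefore has classical certificates. We also raised the ratio attainable in polynomial time from 0.764 to 0.817, with a deterministic algorithm. Whether 5/6 can be attained in polynomial time remains open.
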